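# On the converse of the Gaussian Kinematic Formula for perturbed Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary isotropic Gaussian field $g$ be perturbed by an independent stationary isotropic field $X$. The mean Lipschitz-Killing curvatures of the excursion sets of $g+X$ depend on $g$ only through its variance and its second spectral moment. We prove that in the plane this property, required for all $X$, characterizes them. A motion-invariant functional which has it, and which satisfies mild continuity and integrability conditions, is on smooth compact domains a constant plus a linear combination of area, perimeter and Euler characteristic. Neither additivity nor locality is assumed. The analogous statement holds in every dimension if the property is also required for anisotropic fields. For isotropic fields it fails in dimension $d\ge3$: we exhibit a further functional, cubic in the principal curvatures, with an explicit Gaussian mean. In dimension three it is the only further one, under a growth condition on small sets.

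## 1 Introduction

Maps of the Cosmic Microwave Background, galaxy densities and brain images are routinely compared with Gaussian models through the Lipschitz-Killing (LK) curvatures of their excursion sets (see e.g. Schmalzing and Buchert (1997) and Adler and Taylor (2007)). The reason is the Gaussian Kinematic Formula of Taylor (2006). For a stationary isotropic field, it shows that the mean LK curvatures involve the covariance only through two numbers, the variance and the second spectral moment. Other descriptors appear to be less accommodating. For instance, simulations indicate that mean Betti numbers feel the shape of the spectrum (see Park et al. (2013) and Pranav et al. (2019)).

Di Bernardino, Estrade and Rossi (2019) studied LK curvatures when an independent, non-Gaussian perturbation is added to the field. They treat spatially constant perturbations, and discuss stationary ones in their Remark 1. The Gaussian part still enters the means only through the same two numbers, and this is what allows inference on the perturbation when the covariance is unknown. Their model leads to the following question: *which geometric functionals respond to perturbations in this universal way?*

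The classical characterizations of LK curvatures do not answer it, because they presuppose additivity or a local formula. Hadwiger (1957) classifies the continuous invariant additive functionals of convex bodies; see Knoerr (2026) for a measurable version on polytopes. Closest in spirit to our question, Fu and Wannerer (2019, Theorem 3.11) single out the LK curvatures, among Riemannian curvature measures, by invariance under isometric immersions. Levitt (1992) characterizes the Euler characteristic among locally determined homotopy invariants. Here the functional may a priori be the number of components, the area of the largest one, or a nonlinear function of curvature integrals. Locality has to be proved.

Three known ideas enter the proof. The derivative of a Gaussian mean with respect to the covariance is half its second derivative with respect to the mean, as in comparison inequalities (see Piterbarg (1996)). A smooth functional is additive when its second derivative is supported on the diagonal (see Brouder et al. (2018)). Finally, second-order Euler-Lagrange operators are very rigid (see Lovelock (1971) and Anderson and Duchamp (1980)), and LK curvatures have such operators (Reilly (1973)).

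*Main contributions.* We consider motion-invariant functionals satisfying the continuity and integrability conditions of Definition 2.2. We call one *kinematic* if it has the above property for every stationary perturbation, of any size. All conclusions concern its values on smooth compact domains, up to an additive constant.

In the plane, the kinematic functionals for isotropic fields and perturbations are exactly the linear combinations of LK curvatures (Theorem 4.3). In every dimension the same is true if anisotropic fields and perturbations are allowed (Theorem 4.1). For isotropic fields and $d\ge3$ the converse is false: the integral of $(\sum\kappa_i)^3-(d-1)\sum\kappa_i^3$ over the boundary is kinematic (Proposition 2.2). Curvature statistics of Gaussian level surfaces go back at least to Teubner (1991), but we have not seen this cancellation noted.

In any dimension, every kinematic functional for isotropic fields is a multiple of the volume plus the integral of a polynomial in the curvature and its derivatives (Theorem 4.2). For $d=3$, among functionals that are $o(\theta^{-2})$ on sets of size $\theta\to0$, the cubic one is the only addition to the four LK curvatures (Theorem 4.4). At last, the only isotopy invariants whose means are determined by the germ of the covariance at the origin are the multiples of the Euler characteristic (Theorem 4.5).

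*Outline of the paper.* Section 2 introduces the model and the examples. In Section 3 we attach to a functional its mean response to a deterministic perturbation, and show that this response is local. Section 4 contains the characterization theorems and a discussion of their hypotheses. Appendix A gives an auxiliary result on the analyticity of Gaussian means.

## 2 Kinematic functionals for the perturbed Gaussian model

### 2.1 Definitions and first notions

**Notations.** We fix integers $d\ge2$ and $k\ge3$. Rigid motions preserve orientation. Rectangles are compact, have non-empty interior and may have any orientation. We write $|\cdot|$ for the Lebesgue measure and for Euclidean norms, and we set
$$\|h\|_T:=\max_{j\le k}\sup_T|D^jh|,\qquad E_h(u):=\{h\ge u\}.$$

A *domain* is a compact $d$-dimensional $C^\infty$ submanifold with boundary of $\mathbb R^d$, possibly empty or disconnected. A *defining function* of a domain $A$ is a smooth function $m$, equal to a negative constant outside a compact set, such that $0$ is a regular value and $A=E_m(0)$.

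The second fundamental form of $\partial A$ is denoted by $S$. Its eigenvalues $\kappa_1,\dots,\kappa_{d-1}$ are positive for balls. The LK curvature $L_d(A)$ is the volume. For $j<d$, $L_j(A)$ is a fixed positive multiple of the integral over $\partial A$ of the elementary symmetric polynomial of degree $d-1-j$ in the $\kappa_i$. In the plane, $L_0,L_1,L_2$ are the Euler characteristic, the half perimeter and the area.

**Definition 2.1** (Perturbed Gaussian field). Let $\mathcal G$ be the class of centered stationary Gaussian fields $g$ on $\mathbb R^d$ with $C^k$ paths such that
$$\operatorname{Var}g(0)=\sigma_g^2>0,\qquad \operatorname{Var}\nabla g(0)=\lambda_gI,\quad\lambda_g>0.$$
A *perturbation* is a centered stationary field $X$ with $C^k$ paths, independent of $g$, such that $\|X\|_T$ has moments of all orders for each rectangle $T$. The perturbed field is $f=g+X$. A field is *isotropic* if its law is invariant under rotations.

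**Definition 2.2** (Admissible functional). Let $\Phi$ be a real Borel function on the compact subsets of $\mathbb R^d$, and put $\Phi_T(h):=\Phi(T\cap E_h(0))$. We call $\Phi$ *admissible* if:

- **(A1)** $\Phi$ is invariant under rigid motions;
- **(A2)** $\Phi_T$ is continuous for $\|\cdot\|_T$ at every defining function of a domain contained in the interior of $T$;
- **(A3)** for all $g\in\mathcal G$ and all rectangles $T,T'$ there is $C$ such that
$$\mathbb E\big[|\Phi_T(g+m)|\,\mathrm e^{\|g\|_{T'}}\big]\le C(1+\|m\|_T)^C,\qquad m\in C^k(T).$$

Condition (A2) involves only $C^k$-small deformations of a smooth boundary, so that $\Phi$ may jump when the topology changes. Condition (A3) holds for every bounded $\Phi$ by Fernique's theorem.

**Definition 2.3** (Kinematic functional). An admissible $\Phi$ is *kinematic* if, for every perturbation $X$, level $u$ and rectangle $T$, the mean
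$$\mathbb E\big[\Phi(T\cap E_{g+X}(u))\big]\tag{1}$$
depends on $g\in\mathcal G$ only through $(\sigma_g,\lambda_g)$. It is *isotropically kinematic* if this holds when $g$ and $X$ are restricted to be isotropic.

The second property is weaker than the first. Since $u$ is arbitrary, the centering of $X$ plays no role in either.

### 2.2 Examples of kinematic functionals

The functionals below are defined on the sets $T\cap E_h(0)$ for which $h\in C^k$ has $0$ as a regular value on each face of $T$. We set them to $0$ on other compact sets.

The first statement is essentially known (see Adler and Taylor (2007), and Cheng and Xiao (2016) for the Euler characteristic of non-centered fields). We recall the argument, since we reuse it.

**Proposition 2.1** (LK curvatures). *The LK curvatures and the Betti numbers are admissible. The LK curvatures are kinematic.*

*Proof of Proposition 2.1.* Conditions (A1) and (A2) are clear. Let $h=g+m$ with $m\in C^k(T)$, let $T'\supset T$, and let $p$ be the density of $(g(t),\nabla g(t))$. Gaussian regression and Fernique's theorem give, uniformly in $t\in T$,
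$$\mathbb E\big[\mathrm e^{2\|g\|_{T'}}\mid g(t)=x,\nabla g(t)=y\big]\,p(x,y)\le C\mathrm e^{-(x^2+|y|^2)/C}.\tag{2}$$

Let $V$ be an affine subspace, and let $N_V$ count the critical points of the restrictions of $h$ to the open faces of $T\cap V$. By Morse theory, $N_V$ almost surely bounds the sum of the Betti numbers of $T\cap V\cap E_h(0)$. The weighted Rice formula (Azaïs and Wschebor (2009), Theorem 6.4) and (2) give
$$\mathbb E[N_V\mathrm e^{\|g\|_{T'}}]\le C(1+\|m\|_T)^d$$
uniformly in $V$. By Crofton's formula, $L_j$ is a multiple of the integral of the Euler characteristic of the section over all $(d-j)$-dimensional $V$. Hence (A3) holds.

The Euler characteristic of the section is a signed count of the critical points at which $h\ge0$ and $\nabla h$ lies in the normal cone of the face (Adler and Taylor (2007), Chapter 9). By the Rice formula, its mean is determined by $p$, $m$ and the conditional means, given $(g(t),\nabla g(t))$, of determinants of restrictions of $\nabla^2h(t)$. Under this conditioning, $\nabla^2g(t)$ is Gaussian with
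$$\text{mean }-\lambda_g\sigma_g^{-2}g(t)I,\qquad\text{covariance }\ \mathsf M-\lambda_g^2\sigma_g^{-2}\,I\otimes I,\tag{3}$$
where $\mathsf M$ is the integral of $\xi^{\otimes4}$ against the spectral measure.

The mean of a polynomial of a Gaussian vector is obtained by applying $\exp(\frac12\mathrm{Cov}\cdot\partial^2)$ and evaluating at the mean vector. The operator $\mathsf M\cdot\partial^2$ is an integral of second derivatives in rank-one directions $\xi\otimes\xi$, so it annihilates determinants. Thus $\mathsf M$ drops out. We conclude by conditioning on $X$ and taking $m=X-u$. ∎

Put $n=d-1$. Let $G$ be a centered symmetric Gaussian $n\times n$ matrix with covariance
$$\Theta_{iji'j'}=\delta_{ij}\delta_{i'j'}+\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}.$$
For a polynomial $W$ on symmetric matrices, define $\mathcal AW(S):=\frac12\mathbb E\,D^2W(S)[G,G]$. Since $\mathbb E(\operatorname{tr}G)^2=n(n+2)$ and $\mathbb E\,G^2=(n+2)I$,
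$$\begin{gathered}\mathcal A(\operatorname{tr}S)^2=\mathcal A\operatorname{tr}(S^2)=n(n+2),\\ \mathcal A(\operatorname{tr}S)^3=3n(n+2)\operatorname{tr}S,\qquad\mathcal A\operatorname{tr}(S^3)=3(n+2)\operatorname{tr}S.\end{gathered}\tag{4}$$
Therefore $\mathcal A$ annihilates
$$W_*(S):=(\operatorname{tr}S)^3-(d-1)\operatorname{tr}(S^3),$$
a polynomial which vanishes identically only for $d=2$. Let $L_*(K)$ be the integral of $W_*(S)$ over the smooth part of $\partial K$. Flat faces do not contribute to it.

**Proposition 2.2** (A further kinematic formula). *Let $d\ge3$. Then $L_*$ is admissible and isotropically kinematic, and on domains it is not a linear combination of $1,L_0,\dots,L_d$. For isotropic $g\in\mathcal G$ with $\sigma_g=1$,*
$$\mathbb E\big[L_*(T\cap E_g(u))\big]=(d-1)^2\,|T|\,\lambda_g^2\,(u^3-3u)\,\frac{\mathrm e^{-u^2/2}}{\sqrt{2\pi}}.$$

*Proof of Proposition 2.2.* Conditions (A1) and (A2) are clear. Let $h=g+m$, and let $Z$ be the restriction of $-\nabla^2h(t)$ to $\nabla h(t)^\perp$. On $\{h=0\}$ we have $S=Z/|\nabla h|$. The weighted Rice formula for level sets (Azaïs and Wschebor (2009), Theorem 6.10) gives
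$$\mathbb E\big[L_*(T\cap E_h(0))\big]=\int_T\mathbb E\big[|\nabla h(t)|^{-2}W_*(Z)\mid h(t)=0\big]\,p_{h(t)}(0)\,\mathrm dt.$$
Indeed, the same formula with the weight $|W_*|\mathrm e^{\|g\|_{T'}}$ holds by monotone convergence. Its right-hand side is at most $C(1+\|m\|_T)^3$, by (2) and the local integrability of $|y|^{-2}$ in dimension $d\ge3$. This justifies the signed formula and proves (A3).

If $g$ is isotropic, the restriction of $\mathsf M$ to a hyperplane equals $\nu_g\Theta$ for a constant $\nu_g$. Let $\bar Z$ be the conditional mean of $Z$ given $(g(t),\nabla g(t))$. Since $W_*$ is cubic, (3) shows that the conditional mean of $W_*(Z)$ is
$$W_*(\bar Z)+\nu_g\,\mathcal AW_*(\bar Z)-\tfrac12\lambda_g^2\sigma_g^{-2}D^2W_*(\bar Z)[I,I].$$
The middle term is zero. Conditioning on $X$, we see that $L_*$ is isotropically kinematic.

If $m=-u$ and $\sigma_g=1$, then $\bar Z=\lambda_guI$, and the last display equals $(d-1)^2(d-2)\lambda_g^3(u^3-3u)$. The stated formula follows from $\mathbb E|\nabla g|^{-2}=1/((d-2)\lambda_g)$.

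Finally, consider the tube of radius $r\to0$ around a round $(d-2)$-sphere. Its boundary has measure of order $r$, one principal curvature equals $1/r$, and the others are bounded. So the LK curvatures stay bounded, while $L_*\to-\infty$. ∎

## 3 The mean response to a perturbation

From now on $\Phi$ is admissible. In the proofs we subtract a constant, so that $\Phi(\emptyset)=0$; this normalization is in force throughout Section 3.

### 3.1 Averaging over observation windows

Fix an integer $s>k+d/2$. Let $Y\in\mathcal G$ be the isotropic field with spectral density $(1+|\xi|^2)^{-s}$. Its Cameron-Martin space $\mathbb H$ is the Sobolev space $H^s(\mathbb R^d)$, which embeds in $C^k$. Put
$$F_T(m):=\mathbb E\,\Phi_T(Y+m).$$
This depends only on the restriction of $m$ to $T$, so we insert cut-off functions without comment. By (A3) and Lemma A.1, $F_T$ is an entire function on $\mathbb H$ whose derivatives grow polynomially. By (A1), the bounds do not change when $T$ is moved rigidly.

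Fix an integer $\ell\ge1$. For $\omega\in\{0,1\}^d$ let $T_\omega=\prod_i[0,\ell+\omega_i]$. We define an invariant signed measure $\mu$ on rectangles by
$$\int\Psi(T)\,\mu(\mathrm dT):=\sum_\omega(-1)^{d-\sum_i\omega_i}\int_{SO(d)}\int_{\mathbb R^d}\Psi(RT_\omega+x)\,\mathrm dx\,\mathrm dR,$$
where $\mathrm dR$ is the Haar probability. The rectangles $RT_\omega+x$ are called *windows*. The set $\mathcal W(K)$ of windows meeting a compact set $K$ has finite $|\mu|$-measure. The signs are chosen so that boundary effects cancel, whether or not $\Phi$ is additive.

**Lemma 3.1.** *If $K$ is compact with diameter less than $\ell$, then $\int\Phi(T\cap K)\,\mu(\mathrm dT)=\Phi(K)$, provided that the integral converges absolutely.*

*Proof of Lemma 3.1.* Let $K_{a,b}=K\cap\{a\le t_1\le b\}$. If $b-a\ge\ell$, one of the two constraints holds on all of $K$. Hence
$$\Phi(K_{a,b})=\Phi(K_{a,\infty})+\Phi(K_{-\infty,b})-\Phi(K).$$
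For every real $x$, the following sum therefore telescopes:
$$\sum_{a\in x+\mathbb Z}\big(\Phi(K_{a,a+\ell+1})-\Phi(K_{a,a+\ell})\big)=\Phi(K).$$
Applying this in each coordinate in turn, we get
$$\sum_\omega(-1)^{d-\sum\omega_i}\sum_{a\in x+\mathbb Z^d}\Phi(K\cap R(T_\omega+a))=\Phi(K)$$
for all $x\in\mathbb R^d$ and $R\in SO(d)$. Integrate over $x\in[0,1)^d$ and over $R$. ∎

For a smooth $m$ equal to a constant $m_\infty$ outside a compact set, the *mean response* is
$$F(m):=\int\big(F_T(m)-F_T(m_\infty)\big)\,\mu(\mathrm dT).$$
Its derivatives in directions $\varphi_i\in C_c^\infty$ are
$$B_n(m)[\varphi_1,\dots,\varphi_n]:=\int D^nF_T(m)[\varphi_1,\dots,\varphi_n]\,\mu(\mathrm dT),\qquad n\ge1.$$
Only the windows meeting $\operatorname{supp}\varphi_1$ contribute. So $B_n(m)$ is defined for every smooth $m$, and it inherits the bounds of Lemma A.1 when $\varphi_1$ is supported in a fixed ball. By the kernel theorem we regard $B_n(m)$ as a symmetric distribution on $(\mathbb R^d)^n$.

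The functional can be recovered from $F$. Fix a smooth, odd, non-decreasing function $\beta$ with $\beta(x)=x$ for $|x|\le1/2$ and $\beta(x)=1$ for $x\ge1$.

**Lemma 3.2.** *Let $m$ be a defining function of a domain $A$ of diameter less than $\ell$. Let $m_\delta$ be either $\delta^{-2}m$ or $\delta^{-1}\beta(m/\delta)$. Then $F(m_\delta)\to\Phi(A)$ as $\delta\to0$. If $m$ is replaced by $m+\sum_{i\le N}x_i\psi_i$, with $\psi_i\in C_c^\infty$, the convergence is uniform for $x$ near $0$.*

*Proof of Lemma 3.2.* Let $K$ be a compact neighbourhood of $A$ outside which $m$ is constant. Let $T_*$ be a rectangle whose interior contains $K$ and all windows of $\mathcal W(K)$. Put $\Omega_\delta=\{\|Y\|_{T_*}<1/(2\delta)\}$. Since $\|m_\delta\|_{T_*}$ grows polynomially in $1/\delta$, conditions (A1) and (A3) show that the complement of $\Omega_\delta$ contributes $O(\delta^{-C}\mathrm e^{-1/(2\delta)})$ to $F(m_\delta)$.

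On $\Omega_\delta$, the functions $Y+m_\delta$ and $m+\delta^2Y$ have the same sign throughout $T_*$. Indeed, they are proportional where $|m|\le\delta/2$, and elsewhere both have the sign of $m$. For small $\delta$, their common excursion set in $T_*$ lies in $K$ and has diameter less than $\ell$, while $Y+(m_\delta)_\infty<0$ on $T_*$. By Fubini's theorem and Lemma 3.1,
$$F(m_\delta)=\mathbb E\big[\Phi_{T_*}(m+\delta^2Y)\,1_{\Omega_\delta}\big]+o(1).$$
On $\Omega_\delta$ we have $\|\delta^2Y\|_{T_*}\le\delta/2$, so (A2) gives the limit. All estimates are uniform over a small closed ball of parameters $x$, by compactness. ∎

### 3.2 Locality of the mean response

We say that $\Phi$ is *germ-determined* if, for isotropic $g$ and $X$, the mean (1) depends on $g$ only through the germ of its covariance at the origin. Isotropically kinematic functionals are germ-determined.

The hypotheses compare stationary covariances only. The key observation is that an excursion set above level $0$ is unchanged when the field is multiplied by a positive function. This lets us localize the comparison in space.

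**Proposition 3.1** (Second derivative of the response). *The identity*
$$q(t-t')\,B_2(m)(t,t')=0\tag{5}$$
*holds for every smooth $m$ in each of the following cases:*

- *(a) $\Phi$ is kinematic and $q$ is a homogeneous polynomial of degree $4$;*
- *(b) $\Phi$ is isotropically kinematic and $q(z)=|z|^4$;*
- *(c) $\Phi$ is germ-determined and $q$ is smooth, radial and zero near the origin.*

*In each case $B_2(m)$ is supported on the diagonal.*

*Proof of Proposition 3.1.* We may assume that $m\in C_c^\infty$. Since windows have bounded diameter, we may also multiply $q$ by a radial cut-off equal to $1$ on a large ball. Then $q(z)=\int\mathrm e^{iz\cdot\xi}\hat q(\xi)\,\mathrm d\xi$ with $\hat q$ real, even and rapidly decreasing.

Let $g_2$ have spectral density $\hat r_2=C(1+|\xi|^2)^{-s-d}$, with $C$ so large that $\hat r_2\ge|\hat q|$. Let $g_1$ have spectral density $\hat r_1=\hat r_2+\hat q$. Both fields are taken independent of $Y$. They belong to $\mathcal G$ and have $C^s$ paths. In each of the three cases, the hypothesis says that $\epsilon g_1$ and $\epsilon g_2$ give the same mean (1), for every $\epsilon>0$.

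Let $a$ be smooth and positive, and let the compact set $K$ contain the supports of $m$ and $a-1$. Put $Z=(Y+m)/a$. Since multiplication by $a$ preserves signs,
$$\Delta(T):=\mathbb E\big[\Phi_T(\epsilon g_1+Z)-\Phi_T(\epsilon g_2+Z)\big]=\mathbb E\big[F_T(m+\epsilon ag_1)-F_T(m+\epsilon ag_2)\big].$$
If $T$ misses $K$, then $\Delta(T)=0$, by the hypothesis with $X=Y$. We claim that
$$\int_{\mathcal W(K)}\Delta(T)\,\mu(\mathrm dT)=0.\tag{6}$$

For large $N$, let $m_N$ and $a_N-1$ be the $N\mathbb Z^d$-periodizations of $m$ and $a-1$, and put $Z_N=(Y+m_N)/a_N$. Let $U$ be uniform on $[-N/2,N/2]^d$ and $R$ uniform on $SO(d)$, all variables being independent.

In cases (b) and (c), apply the hypothesis in $T_\omega$ to the stationary isotropic field $X(t)=Z_N(Rt+U)$. For large $N$ we have $Z_N=Z$ on $RT_\omega+U$. By (A1) and the invariance of $g_1,g_2$, we obtain $\mathbb E\,\Delta(RT_\omega+U)=0$, which gives (6). In case (a), fix $R$, apply the hypothesis in $RT_\omega$ to the stationary field $X=Z_N(\cdot+U)$, and then integrate over $R$. This proves (6).

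After a cut-off, $ag_i$ is a centered Gaussian element of $\mathbb H$. The third derivative of $F_T$ grows polynomially. Hence, uniformly over $\mathcal W(K)$,
$$\mathbb E\,F_T(m+\epsilon ag_i)=F_T(m)+\frac{\epsilon^2}2\,\mathbb E\,D^2F_T(m)[ag_i,ag_i]+O(\epsilon^3).$$
By the spectral representation of $g_i$,
$$\mathbb E\,D^2F_T(m)[ag_i,ag_i]=\int\big\langle D^2F_T(m),\,a(t)a(t')\mathrm e^{i\xi\cdot(t-t')}\big\rangle\,\hat r_i(\xi)\,\mathrm d\xi.$$
So the term of order $\epsilon^2$ in (6) gives
$$\int_{\mathcal W(K)}\big\langle D^2F_T(m),\,a(t)a(t')q(t-t')\big\rangle\,\mu(\mathrm dT)=0.$$

Take $a=1+\eta\varphi$, with $\varphi\in C_c^\infty$ and $\eta$ small. The coefficient of $\eta^2$ gives $\langle q(t-t')B_2(m),\varphi\otimes\varphi\rangle=0$. This distribution is symmetric, so (5) follows by polarization. The last assertion holds because, in each case, the allowed functions $q$ have no common zero other than the origin. ∎

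Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2s$. Let $j_tm\in\mathcal P$ be the Taylor polynomial of $m(t+\cdot)$ at the origin.

**Proposition 3.2** (Local form of the response). *Let $\Phi$ be isotropically kinematic. There is a smooth rotation-invariant function $\Lambda$ on $\mathcal P$ such that*
$$B_1(m)[\varphi]=\int\varphi(t)\,\Lambda(j_tm)\,\mathrm dt,\qquad m\in C^\infty,\ \varphi\in C_c^\infty.\tag{7}$$
*Moreover:*

- *(i) $\Lambda(P)$ is a polynomial in the derivatives $\partial^\alpha P(0)$, $|\alpha|\ge2$. Its finitely many coefficients are smooth functions of $(P(0),\nabla P(0))$ with polynomial growth.*
- *(ii) If $\Phi$ is kinematic, $\Lambda$ depends only on $(P(0),\nabla P(0),\nabla^2P(0))$, and it is affine in the last variable along every direction $\xi\otimes\xi$.*

*Proof of Proposition 3.2.* **Construction of $\Lambda$.** Write $B_n=B_n(0)$. Differentiating (5) in $m$ shows that, for $n\ge2$, $B_n$ is supported in $\{t_1=t_2\}$. By symmetry it is supported on the full diagonal. Moreover, every $B_n$ is invariant under rigid motions.

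In the variables $t_1,\ t_2-t_1,\dots,t_n-t_1$, it follows that $B_n$ is the tensor product of the constant $1$ with a finite combination of derivatives of the Dirac mass. In other words, $B_n[\varphi,\psi_2,\dots,\psi_n]$ is the integral of $\varphi$ against a multilinear differential expression in the $\psi_i$, with constant coefficients.

The order of this expression in $\psi_2$ is at most $2s$. To see this, multiply $\psi_2$ by $\mathrm e^{i\tau\xi\cdot t}$ and $\varphi$ by $\mathrm e^{-i\tau\xi\cdot t}$. The result is a polynomial in $\tau$ whose leading coefficient involves the principal symbol. It is $O(\tau^{2s})$, because $B_n$ is bounded in the norm of $\mathbb H$. Therefore
$$\frac1{n!}B_{n+1}[\varphi,m,\dots,m]=\int\varphi(t)\,\Lambda_n(j_tm)\,\mathrm dt,\tag{8}$$
where $\Lambda_n$ is a rotation-invariant homogeneous polynomial of degree $n$ on $\mathcal P$. By density, (8) holds for every compactly supported $\varphi\in\mathbb H$.

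Write the Dirac mass at $0$ as a finite sum $\sum_\alpha\partial^\alpha\varphi_\alpha$ with $\varphi_\alpha\in C_c^s$, and set
$$\Lambda(P):=\sum_\alpha(-\partial_x)^\alpha\Big|_{x=0}B_1\big(P(x+\cdot)\big)[\varphi_\alpha].$$
By Lemma A.1, $\Lambda$ is entire and has polynomial growth on $\mathcal P$. By (8), its homogeneous component of degree $n$ is
$$\sum_\alpha\int\varphi_\alpha(t)\,(-\partial_t)^\alpha\Lambda_n(P(t+\cdot))\,\mathrm dt=\Lambda_n(P).$$
So $\sum_n\Lambda_n$ converges locally uniformly to $\Lambda$. Summing (8) over $n$ gives (7).

**A system of equations for $\Lambda$.** Let $Q(t,t')=\sum_i\psi_i(t)\psi_i'(t')$ be a polynomial divisible by $q(t-t')$, where $q$ is a quartic for which (5) holds. Differentiating (5) once and (7) twice in $m$, we get
$$0=\sum_iB_3(m)[\varphi,\psi_i,\psi_i']=\int\varphi(t)\sum_iD^2\Lambda(j_tm)[j_t\psi_i,j_t\psi_i']\,\mathrm dt.$$
Since $\varphi$ and $m$ are arbitrary,
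$$\sum_iD^2\Lambda(P)[j_0\psi_i,j_0\psi_i']=0,\qquad P\in\mathcal P.\tag{9}$$

**Proof of (i).** The equations (9) have constant coefficients, and $\Lambda$ is tempered. An element of the dual of $\mathcal P$ has the form $P\mapsto\zeta(\partial)P(0)$, for a real polynomial $\zeta$. The Fourier transform of $\Lambda$ is supported where $\zeta(\partial_t)\zeta(\partial_{t'})Q(0,0)=0$ for all $Q$ as above.

Suppose that $\zeta$ has degree $p\ge2$ and leading form $\zeta_p$. Take $Q=|t-t'|^{2p}$, which is a positive multiple of $\int_{|\xi|=1}(\xi\cdot(t-t'))^{2p}\,\mathrm d\xi$. Then, for some $c>0$,
$$\zeta(\partial_t)\zeta(\partial_{t'})Q(0,0)=(-1)^pc\int_{|\xi|=1}\zeta_p(\xi)^2\,\mathrm d\xi\ne0.$$

So the Fourier transform is supported in the subspace $\{\deg\zeta\le1\}$. It has finite order, hence it is annihilated by all monomials of sufficiently high degree in the transversal coordinates. This says that $\Lambda$ is a polynomial of bounded degree in the derivatives of order at least $2$. Its coefficients are smooth with polynomial growth, by interpolation.

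**Proof of (ii).** The distribution $B_2(m)$ is the kernel of the differential operator $\psi\mapsto D\Lambda(j_tm)[j_t\psi]$. By case (a) of (5), this operator has order at most $3$. It is real and formally self-adjoint, so its third-order part vanishes. Hence $\Lambda$ depends only on derivatives of order at most $2$.

Now apply (9) to $Q=(\xi\cdot t-\xi\cdot t')^4$. Only the term $6(\xi\cdot t)^2(\xi\cdot t')^2$ contributes. So the second derivative of $\Lambda$ in the direction $\xi\otimes\xi$ vanishes. ∎

## 4 Characterization of kinematic functionals

Let $\Phi$ be isotropically kinematic, with $\Phi(\emptyset)=0$, and let $A$ be a non-empty domain of diameter less than $\ell$. Denote by $\mathbf n$ the outer normal and by $\rho$ the signed distance to $\partial A$, negative inside $A$.

We apply Lemma 3.2 to a defining function equal to $-\rho$ near $\partial A$. For small $\delta$, the truncated function is $m_\delta=h_\delta\circ\rho-\delta^{-1}$, where $h_\delta(r)=\delta^{-1}(1+\beta(-r/\delta))$. Integrating (7) along the segment from $-\delta^{-1}$ to $m_\delta$ gives $F(m_\delta)=\int\Gamma_\delta$, with
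$$\Gamma_\delta(t):=h_\delta(\rho(t))\int_0^1\Lambda\big(j_t(b\circ\rho)\big)\,\mathrm d\tau,\qquad b:=\tau h_\delta-\delta^{-1}.$$
The function $\Gamma_\delta$ vanishes where $\rho\ge\delta$. Where $\rho\le-\delta$, it equals a constant $\gamma_\delta$ that does not depend on $A$. Passing to normal coordinates, we obtain
$$\Phi(A)=\lim_{\delta\to0}\Big(\gamma_\delta|A|+\int_{\partial A}\int_{-\delta}^\delta\big(\Gamma_\delta(x+r\mathbf n)-\gamma_\delta1_{r<0}\big)\prod_i(1+r\kappa_i)\,\mathrm dr\,\mathrm dx\Big).\tag{10}$$
We shall use twice the fact that a finite-dimensional space of real functions on a set is closed under pointwise convergence.

### 4.1 Stationary fields

**Theorem 4.1** (Converse for stationary fields). *Let $d\ge2$ and let $\Phi$ be admissible and kinematic. There are constants $c,c_0,\dots,c_d$ such that, for every domain $A$,*
$$\Phi(A)=c+\sum_{j=0}^dc_jL_j(A).$$

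*Proof of Theorem 4.1.* Since $\Lambda$ is rotation-invariant, we may compute $\Gamma_\delta(x+r\mathbf n)$ in a positive orthonormal frame made of principal directions at $x$ followed by $\mathbf n$. In this frame, the value, gradient and Hessian of $b\circ\rho$ are
$$b(r),\qquad(0,\dots,0,b'(r)),\qquad\operatorname{diag}\Big(\frac{b'(r)\kappa_1}{1+r\kappa_1},\dots,\frac{b'(r)\kappa_{d-1}}{1+r\kappa_{d-1}},\,b''(r)\Big).$$

By Proposition 3.2(ii), $\Lambda$ is affine in each diagonal entry. It is symmetric in the first $d-1$ entries, because a permutation of these axes becomes a rotation after a change of sign if necessary. After multiplication by $\prod(1+r\kappa_i)$ we get a symmetric polynomial, affine in each $\kappa_i$, whose coefficients do not depend on $A$. Such a polynomial is a combination of elementary symmetric polynomials.

The expression under the limit in (10) is therefore a linear combination of $L_0(A),\dots,L_d(A)$, with coefficients independent of $A$. So the same holds for $\Phi$ on domains of diameter less than $\ell$. The coefficients do not depend on $\ell$, since the $L_j$ are linearly independent on small balls. ∎

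### 4.2 Isotropic fields

Given $x\in\partial A$, choose positive orthonormal coordinates $(z,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x$, with last axis $\mathbf n$. Locally $A=\{y\le w(z)\}$, where $w(0)=0$, $\nabla w(0)=0$ and $\nabla^2w(0)=-S$.

A *curvature polynomial* is an $SO(d-1)$-invariant polynomial $W$ in finitely many of the derivatives $\partial^\alpha w(0)$, $|\alpha|\ge2$. It defines a function on $\partial A$. We give $\partial^\alpha w(0)$ the weight $|\alpha|-1$. If $W$ has weight $j$, then $\int_{\partial A}W$ is homogeneous of degree $d-1-j$ under dilations of $A$.

**Theorem 4.2** (Structure in any dimension). *Let $\Phi$ be admissible and isotropically kinematic. There are constants $c,c_d$ and a curvature polynomial $W$ such that, for every domain $A$,*
$$\Phi(A)=c+c_d|A|+\int_{\partial A}W.\tag{11}$$

*Proof of Theorem 4.2.* Compute $\Gamma_\delta(x+r\mathbf n)$ in the above coordinates. The value and the gradient of $b\circ\rho$ depend only on $r,\tau,\delta$. Moreover, $b$ and its first $2s$ derivatives grow polynomially in $1/\delta$.

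By Proposition 3.2(i) and the chain rule, $\Gamma_\delta(x+r\mathbf n)$ is thus a polynomial in the numbers $\partial^\alpha\rho(x+r\mathbf n)$, $|\alpha|\le2s$. Its coefficients depend only on $(r,\delta)$ and are $O(\delta^{-N})$. The integer $N$ and the bound on the degree depend neither on $A$ nor on $\delta$.

Replace each $\partial^\alpha\rho(x+r\mathbf n)$ by its Taylor polynomial of degree $N$ in $r$. As $|r|\le\delta$, this changes $\Gamma_\delta$ by $O(\delta)$, uniformly in $x$ and in the frame, for fixed $A$. What remains involves only derivatives of $\rho$ at $x$.

These derivatives are universal polynomials in the $\partial^\alpha w(0)$. Indeed, $\rho$ is the last component of the inverse of the map $(z,r)\mapsto(z,w(z))+r\mathbf n(z)$. This map has differential $I$ at the origin, and its Taylor coefficients are polynomials in those of $w$.

Averaging over the frames at $x$, we turn (10) into
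$$\Phi(A)=\lim_{\delta\to0}\Big(\gamma_\delta|A|+\int_{\partial A}W_\delta\Big).$$
Here $W_\delta$ does not depend on $A$ and lies in a fixed finite-dimensional space of curvature polynomials. So, on domains of diameter less than $\ell$, $\Phi$ agrees with a functional $\Pi_\ell$ of the form (11).

For any $A$, the functions $\theta\mapsto\Pi_\ell(\theta A)$ and $\theta\mapsto\Pi_1(\theta A)$ are Laurent polynomials that agree for small $\theta>0$. Hence $\Pi_\ell=\Pi_1$ for all $\ell$. ∎

The functional $\Phi$ was only assumed continuous, but (11) now allows us to differentiate it. Suppose that $A=\{y\le w(z)\}$ in a small box, in any positive orthonormal coordinates. Under variations of $w$ inside the box, (11) is, up to a constant, the integral of a smooth Lagrangian of finite order. Let $\mathcal E$ be its Euler-Lagrange expression, and let $\mathcal J$ be the linearization of $\mathcal E$ at $w$.

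The operator $\mathcal J$ is formally self-adjoint. The function $\mathcal E$ does not depend on the coordinates, because the first variation of $\Phi$ under a normal velocity $V$ is $\int_{\partial A}\mathcal EV$.

**Lemma 4.1.** *Under the assumptions of Theorem 4.2, put $Q_z(z')=\big(|z-z'|^2+(w(z)-w(z'))^2\big)^2$. Then $\mathcal J(vQ_z)(z)=0$ for every $z$ and every smooth $v$.*

*Proof of Lemma 4.1.* Take $\ell$ larger than the diameter of $A$, and a defining function $m$ equal to $w(z)-y$ in the box. Let $a,a'$ be smooth and supported in the box. Expand
$$a(t)a'(t')|t-t'|^4=\sum_{i,j}q_{ij}\psi_i(t)\psi_j(t'),$$
where the finitely many $\psi_i$ are smooth and supported in the box.

By (5), the operator $\sum q_{ij}\partial_i\partial_j$ annihilates $x\mapsto F(\delta^{-2}(m+\sum x_i\psi_i))$. By Lemma 3.2, these functions converge uniformly near $0$ to $\Phi(\{m+\sum x_i\psi_i\ge0\})$. The limit is smooth by (11), so it satisfies the same equation.

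The perturbed boundary is the graph of the solution of $w_x=w+\sum x_i\psi_i(z,w_x)$. At $x=0$,
$$\partial_iw_x=v_i:=\psi_i(z,w(z)),\qquad\partial_i\partial_jw_x=\partial_y(\psi_i\psi_j)(z,w(z)).$$
The equation therefore reads
$$\sum q_{ij}\int v_i\,\mathcal Jv_j\,\mathrm dz+\int\mathcal E\;\partial_y\Big(\sum q_{ij}\psi_i\psi_j\Big)\mathrm dz=0.$$
The second term vanishes, since $\sum q_{ij}\psi_i\psi_j\equiv0$. The first equals $\int a(z,w(z))\,\mathcal J(vQ_z)(z)\,\mathrm dz$, with $v(z)=a'(z,w(z))$. As $a$ and $a'$ are arbitrary, the claim follows. ∎

**Theorem 4.3** (Converse in the plane). *Let $d=2$ and let $\Phi$ be admissible and isotropically kinematic. There are constants $c,c_0,c_1,c_2$ such that, for every domain $A$,*
$$\Phi(A)=c+c_0L_0(A)+c_1L_1(A)+c_2L_2(A).$$

*Proof of Theorem 4.3.* Here $Q_z(z')$ is $(z-z')^4$ times a smooth positive function. So $vQ_z$ is an arbitrary function vanishing to order $4$ at $z$. By Lemma 4.1, $\mathcal J$ has order at most $3$. Being real and self-adjoint, it has order at most $2$.

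Every germ $w$ occurs on the boundary of some domain. Hence $\mathcal E$ involves no derivative of $w$ beyond the second. By (A1), it is a smooth function $\mathcal E(\kappa)$ of the curvature $\kappa=-\big(w'/\sqrt{1+w'^2}\big)'$. Consequently
$$\mathcal Jv=-\mathcal E'(\kappa)\,\big((1+w'^2)^{-3/2}v'\big)'.$$
This operator is self-adjoint only if $\mathcal E'(\kappa(z))$ is constant in $z$. As $w$ is arbitrary, $\mathcal E$ is affine in $\kappa$.

The Euler-Lagrange expressions of $L_2$ and $L_1$ are $1$ and $\kappa/2$. So there are $c_1,c_2$ such that $\Phi_0=\Phi-c_1L_1-c_2L_2$ has zero first variation. In particular, $\Phi_0(\theta A)$ does not depend on $\theta>0$.

By (11), $\Phi_0(\theta A)$ is a Laurent polynomial in $\theta$, so it equals its constant term. This term is $c$ plus the integral of the part of $W$ of weight $1$. That part is a multiple of $\kappa$, and $\int_{\partial A}\kappa=2\pi L_0(A)$. ∎

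**Theorem 4.4** (Five functionals in dimension three). *Let $d=3$ and let $\Phi$ be admissible and isotropically kinematic. Assume that $\theta^2\Phi(\theta A)\to0$ as $\theta\to0$, for each domain $A$. There are constants $c,c_0,\dots,c_3,c_*$ such that, for every domain $A$,*
$$\Phi(A)=c+\sum_{j=0}^3c_jL_j(A)+c_*L_*(A).$$

All these combinations satisfy the assumptions, by Section 2.2 and because $L_*$ is homogeneous of degree $-1$.

*Proof of Theorem 4.4.* By the growth assumption, the parts of $W$ of weight at least $4$ integrate to zero on every domain. We discard them.

A monomial of weight at most $3$ either involves $\nabla^2w(0)$ only, or has degree one in $\nabla^3w(0)$, or is a component of $\nabla^4w(0)$. Invariance under $z\mapsto-z$ excludes the second type. The only invariant of the third type is $\Delta^2w(0)$, up to a factor. It differs by a cubic polynomial in $S$ from $-\Delta_{\partial A}\operatorname{tr}S$, whose integral vanishes.

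We may thus assume that $W$ is a polynomial in $\operatorname{tr}S$ and $\det S$ of weight at most $3$. Since $W_*=6\operatorname{tr}S\det S-(\operatorname{tr}S)^3$, we can write
$$W=\alpha_0+\alpha_1\operatorname{tr}S+\alpha_2\det S+c_*W_*+\alpha_3(\operatorname{tr}S)^2+\alpha_4(\operatorname{tr}S)^3.$$

Apply Lemma 4.1 with $v=1$ at $z=0$, in coordinates where $w(0)=0$ and $\nabla w(0)=0$. Then $Q_0(z)=|z|^4+O(|z|^6)$. The operator $\mathcal J$ has order at most $4$, and its fourth-order symbol at $0$ is $D^2W(S)[\xi\otimes\xi,\xi\otimes\xi]$. The tensor of fourth derivatives of $|z|^4$ is $8\Theta$. Hence $16\,\mathcal AW(S)=0$ for every $S$.

By (4), $\mathcal AW=8\alpha_3+24\alpha_4\operatorname{tr}S$. So $\alpha_3=\alpha_4=0$. ∎

### 4.3 Topological functionals

We finally allow the mean to depend on the whole germ of the covariance, and hence on all spectral moments.

**Theorem 4.5** (Uniqueness of the Euler characteristic). *Let $d\ge2$ and let $\Phi$ be admissible and germ-determined. Assume that $\Phi$ takes equal values on isotopic domains. Then $\Phi=c+c_0L_0$ on domains. In particular, a linear combination of the Betti numbers $b_0,\dots,b_{d-1}$ is germ-determined only if it is a multiple of their alternating sum.*

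*Proof of Theorem 4.5.* Let $\psi_1,\psi_2\in C_c^\infty$ have disjoint supports. By Proposition 3.1(c), $B_2(\cdot)[\psi_1,\psi_2]=0$. Integrating twice,
$$F(m+\psi_1+\psi_2)-F(m+\psi_2)=F(m+\psi_1)-F(m).\tag{12}$$
Write $\Phi[m]=\Phi(E_m(0))$. Scale all functions by $\delta^{-2}$ and apply Lemma 3.2 with $\ell$ large. We find that (12) holds with $\Phi[\cdot]$ in place of $F$, whenever the four functions are defining functions.

Let $m$ be smooth and equal to $-1$ outside a compact set. Suppose that $\{m=0\}$ contains exactly one critical point $t_0$, which is non-degenerate of index $i$. For small $\eta>0$, the jump $\Phi[m+\eta]-\Phi[m-\eta]$ does not depend on $\eta$. By isotopy it equals $\Phi[m+\eta\psi]-\Phi[m-\eta\psi]$, where $\psi\in C_c^\infty$ equals $1$ near $t_0$ and $\eta$ is small enough.

Let $m'$ be another such function with the same index. By the Morse lemma and the disc theorem, we may compose $m'$ with a compactly supported diffeomorphism isotopic to the identity, so that $m'=m$ near $t_0$. Choose $\psi$ supported in that neighbourhood. Applying (12) at $m-\eta\psi$, with $\psi_1=2\eta\psi$ and $\psi_2=m'-m$, shows that the two jumps agree. Call their common value $\chi_i$.

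Every domain $A$ has a defining function whose critical points in $A$ are non-degenerate, with distinct values. Let $N_i$ be the number of those of index $i$. Lowering the level from above the maximum down to $0$ gives
$$\Phi(A)=\sum_iN_i\chi_i,\qquad L_0(A)=\sum_i(-1)^{d-i}N_i.$$
A pair of critical points of indices $i$ and $i+1$ can be created inside a non-empty $A$ without changing $A$ (Milnor (1965), Section 8). Hence $\chi_i+\chi_{i+1}=0$ for every $i<d$, and $\Phi=\chi_dL_0$. ∎

**Discussion on the hypotheses.** The conclusions cannot be extended from domains to sets with corners. In the plane, the number of corners of $T\cap E_f(u)$ is kinematic by the Rice formula, and it vanishes on domains.

Spatially varying perturbations cannot be dispensed with either. Let $\Phi(A)=\arctan\int_{\partial A}(\kappa')^3$ for planar sets with $C^3$ boundary, the derivative being taken in positively oriented arc length, and let $\Phi=0$ otherwise. This functional is admissible and changes sign under reflections. Its mean (1) therefore vanishes whenever $g$ is isotropic and $X$ is constant in space.

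We do not know whether unperturbed fields suffice for reflection-invariant functionals in the plane. Nor do we know whether the growth condition of Theorem 4.4 follows from (A3).

## A Analyticity of Gaussian means

The following lemma is a standard consequence of the Cameron-Martin formula (see Bogachev (1998)). We include the proof because only first moments are assumed.

**Lemma A.1.** *Let $\Psi$ be a Borel function on $C^k(T)$ such that $\mathbb E|\Psi(Y+\psi)|\le C(1+\|\psi\|_{\mathbb H})^C$ for all $\psi\in\mathbb H$. Then $\bar\Psi(\psi):=\mathbb E\,\Psi(Y+\psi)$ is smooth on $\mathbb H$ and equals its Taylor series at every point. For each $r>0$ there is $C_r$, depending only on $C$ and $r$, such that*
$$\|D^n\bar\Psi(\psi)\|\le C_r\,n!\,r^{-n}(1+\|\psi\|_{\mathbb H})^C,\qquad n\ge0.$$

*Proof of Lemma A.1.* Let $\mathcal I$ be the isonormal process on $\mathbb H$ associated with $Y$, and let $\|\varphi\|_{\mathbb H}=1$. For complex $z$, put
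$$h(z)=\mathbb E\big[\Psi(Y+\psi)\exp(z\,\mathcal I(\varphi)-z^2/2)\big].$$
By the Cameron-Martin formula, $h(z)=\bar\Psi(\psi+z\varphi)$ for real $z$. By the same formula, the mean of the modulus of the integrand is
$$\mathrm e^{(\operatorname{Im}z)^2/2}\,\mathbb E|\Psi(Y+\psi+(\operatorname{Re}z)\varphi)|\le C\mathrm e^{|z|^2/2}(1+\|\psi\|_{\mathbb H}+|z|)^C.$$
So $h$ is entire.

Its $n$-th derivative at $0$ is the diagonal value of the symmetric multilinear form $\mathbb E[\Psi(Y+\psi)\,{:}\mathcal I(\varphi_1)\cdots\mathcal I(\varphi_n){:}]$, where the colons denote the Wick product. By polarization, the norm of this form is at most $\mathrm e^n$ times its supremum on the diagonal of the unit sphere. Cauchy's estimate on the circle $|z|=\mathrm er$ gives the stated bound for these forms. The resulting power series has infinite radius of convergence and sums to $\bar\Psi(\psi+\cdot)$, which concludes the proof. ∎
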